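\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Faster Leverage Score Sampling for Tensor Products\\
and Tensor Powers of Sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a faster algorithm for sampling $\Ot(s_\lambda/\epsilon^2)$ rows of a
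column-wise tensor product of $q$ matrices with $n$ columns, so that the
$\lambda$-regularized Gram matrix is preserved spectrally. For statistical
dimension $s_\lambda\ge1$, the runtime is
\[
\Ot\big(N+q s_\lambda n/\epsilon^2+q^2n+q^2s_\lambda^2/\epsilon^2+s_\lambda^\omega\big),
\]
where $N$ counts the nonzero entries of the \emph{distinct} factors. The
algorithm of Woodruff and Zandieh (ICML 2022) spends
$\Ot(q^7s_\lambda^2n/\epsilon^4)$ time beyond reading its input. Our main term
$qs_\lambda n/\epsilon^2$ is the cost of multiplying out the sampled rows. For
the polynomial kernel of a dataset $X\in\RR^{d\times n}$ we have $N=\nnz(X)$,
with no factor of $q$. Their degree-free leading term was $nd$, and it came with
an additional term polynomial in the condition number, which we also remove. The
algorithm combines a sketch for tensor powers of sparse vectors, a sparse
substitute for the inverse square root of the Gram matrix, and a backtracking
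random walk. It extends to dot-product and Gaussian kernels.
\end{abstract}

\section{Introduction}

Kernel regression and tensor decomposition lead to matrices $\Phi$ that have a
short description but far too many rows to store. A basic example is the
column-wise tensor product of $X^{(1)},\dots,X^{(q)}\in\RR^{d\times n}$, which
has $d^q$ rows. When every factor equals $X$, the rows of $\Phi=X^{\otimes q}$
are the degree-$q$ monomials evaluated on the data, and $K=\Phi^\top\Phi$ is the
polynomial kernel matrix.

We study how quickly a few of these rows can be chosen to stand in for all of
them. A \emph{sampling matrix} has at most one nonzero entry per row. Given
$\epsilon\in(0,1)$ and $\lambda>0$, the task is to find a sampling matrix $\Pi$
with
\begin{equation}\label{eq:goal}
\frac{K+\lambda I}{1+\epsilon}\preceq\Phi^\top\Pi^\top\Pi\Phi+\lambda I
\preceq\frac{K+\lambda I}{1-\epsilon}.
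\end{equation}
Ridge leverage score sampling achieves this with
$s=O(\epsilon^{-2}s_\lambda\log n)$ rows, where
$s_\lambda=\tr(K(K+\lambda I)^{-1})$ is the statistical dimension. Once $\Pi$ is
known, multiplying out the entries of $\Pi\Phi$ takes about $qns$ operations. We
show that, over a wide range of parameters, finding $\Pi$ costs no more than
this plus the time to read the input, up to logarithms. In the introduction we
assume $s_\lambda\ge1$.

\subsection{Our Main Results}

\begin{itemize}
\item For arbitrary factors, Woodruff and Zandieh
\cite[Theorem 2.7 and its proof]{WZ22} compute $\Pi$ in time
\[
\Ot\Big(\sum_j\nnz(X^{(j)})+q^7s_\lambda^2n/\epsilon^4\Big).
\]
The second term exceeds the cost of evaluating the sample by a factor of about
$q^6s$.

\emph{Can the work per data point be made linear in the sample size?}

Theorem~\ref{thm:main} shows that it can. We compute both $\Pi$ and $\Pi\Phi$ in
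time
\begin{equation}\label{eq:time}
\Ot\big(N+qs_\lambda n/\epsilon^2+q^2n+q^2s_\lambda^2/\epsilon^2+s_\lambda^\omega\big),
\end{equation}
where $N\le\sum_j\nnz(X^{(j)})$ and $\omega<2.38$ is the exponent of matrix
multiplication. Since $s_\lambda\le n$, this is never worse than the earlier
bound, up to logarithms. If $q\le\min\{s,n/s_\lambda\}$ and
$n\ge s_\lambda^{\omega-1}$, then \eqref{eq:time} is $\Ot(N+qns)$. If $q$ is
also polylogarithmic, it is nearly linear in the size of the input and output.

\item For $\Phi=X^{\otimes q}$, the bound of \cite[Theorem 4.3]{WZ22} is
\[
\Ot\Big(nd+q^8s_\lambda^2n/\epsilon^4+q^3n\sqrt{\|K\|/\lambda}\Big).
\]
Its first term is the input size only for dense $X$. The method uses correlated
Hadamard transforms, and that paper leaves open whether they have a sparse
analogue.

\emph{Is a leading term of $\Ot(\nnz(X))$, free of $q$, possible for every
dataset?}

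In Theorem~\ref{thm:main} a repeated factor is counted once, so \eqref{eq:time}
holds with $N=\nnz(X)$. The ratio $\|K\|/\lambda$ enters only through
logarithms.

\item The same theorem covers the generalized polynomial kernels of
\cite[Theorem 5.2]{WZ22}. In Section~\ref{sec:other} we deduce a bound for the
Gaussian kernel. We also reduce the sample to $O(s_\lambda/\epsilon^2)$ rows, at
an additional cost of $\Ot(ns)+\poly(s)$.
\end{itemize}

These results are theoretical. We have not optimized constants and we report no
experiments.

\subsection{Our Techniques}

We keep two ideas from \cite{WZ20,WZ22}. The regularizer is halved repeatedly,
as in \cite{KLMMS}, and a row is chosen one tensor index at a time using
sketched norms. The sampler inside each round has three other ingredients.

\begin{itemize}
\item \textbf{A sketch of $x^{\otimes q}$ that reads $x$ few times.} Split the
coordinates of $x$ at random into $q$ classes and expand by the multinomial
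theorem. Outside a negligible part of the expansion, a class holding a fraction
$\pi$ of $\|x\|_2^2$ occurs to a power $O(q\pi+\log n)$. It therefore needs only
that many independent sketches. Summed over the classes, this reads
$\Ot(\nnz(x)+q)$ entries. We combine the classes by running the sketching tree
of \cite{Ahle} on polynomials. This bypasses the correlated sketches of
\cite{WZ22}.

\item \textbf{A sparse substitute for an inverse square root.} Given the
previous sample $B$, one wants to sample by the row norms of
$\Phi(B^\top B+\lambda I)^{-1/2}$. We replace the second factor by a matrix $V$
with $\Ot(s_\lambda)$ nonzeros per column and $\Ot(n)$ in total. We only require
that $V$ overestimate almost all row norms while increasing the sum of their
squares by a constant factor. Each step of the sampler then touches
$\Ot(s_\lambda)$ data points instead of $n$.

\item \textbf{Correcting errors by backtracking.} A one-way descent through $q$
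indices compounds its errors, which is why \cite{WZ22} estimates norms to
accuracy $O(1/q)$. We use the tree walk of Sinclair and Jerrum \cite{SJ}, for
which constant-factor estimates suffice. An analysis by excursions gives the
normalizing constant explicitly, and with it the weights of the sampled rows.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{WZ22}, which improved on \cite{WZ20}. To our knowledge
its bounds remain the best among input-sparsity row samplers for this problem.
Index-by-index sampling was also developed for tensor decomposition by Malik
\cite{Malik}. Bharadwaj et al.\ \cite{BMMGBD} sample exactly from the
unregularized leverage distribution, using binary trees over intervals of rows,
as we do. In our notation they need $O(n\sum_j\nnz(X^{(j)})+qn^3)$ preparation
time and $\Ot(qn^2)$ time per row. We do not sample from that exact
distribution, and our runtime is linear in $n$ for fixed $s_\lambda$, up to
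logarithms.

Oblivious sketches achieve \eqref{eq:goal} with linear combinations of rows. For
$X^{\otimes q}$, Ahle et al.\ \cite[Theorem 3]{Ahle} use
$\Ot(q^4s_\lambda/\epsilon^2)$ rows and
$\Ot(q^5\epsilon^{-2}(s_\lambda n+\nnz(X)))$ time. Song et al.\ \cite{SWYZ} use
$\Ot(n/\epsilon^2)$ rows and $\Ot(nd+q^2n^2/\epsilon^2)$ time. Recent work gives
sharper embedding dimensions for tensor-train and Khatri--Rao sketches
\cite{CDJ,BM}. None of these methods returns a sampling matrix.

Recursive Nystr\"om sampling \cite{MM} selects data points rather than features.
It applies to any kernel, but needs $\Ot(s_\lambda)$ kernel evaluations per
point.

\section{Preliminaries}

We write $\otimes$ for the tensor product of vectors and the column-wise tensor
product of matrices. The symbols $\times$, $\circ$ and $\oplus$ denote the
Kronecker product, the entrywise product and vertical stacking. Rows
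$A_{i,\star}$ and columns $A_{\star,j}$ are both treated as column vectors. We
put $\|u\|_M^2=u^\top Mu$.

\begin{definition}[Input]\label{def:input}
The sequence $X^{(1)},\dots,X^{(q)}\in\RR^{d\times n}$ is given as \emph{runs}:
$q_1$ copies of a matrix $Y_1$, then $q_2$ copies of $Y_2$, and so on. Let
$N=\sum_g\nnz(Y_g)$. Let $\Psi_0=\mathbf 1_n^\top$ and
$\Psi_b=X^{(b)}\otimes\Psi_{b-1}$. Given $\alpha\in\RR^{q+1}$ and $v\in\RR^n$,
define
\[
\Phi=\bigoplus_{b=0}^q\alpha_b\Psi_b\diag(v),\qquad K=\Phi^\top\Phi .
\]
We denote the rows of $\Phi$ by $\phi_\ii$, and assume $\Phi\ne0$.
\end{definition}

A plain tensor product is the case $\alpha=(0,\dots,0,1)$, $v=\mathbf 1_n$. Its
factors can be reordered so that equal ones form a run. A single run with
general $\alpha,v$ is a generalized polynomial kernel in the sense of
\cite{WZ22}. Throughout,
\[
\mu=\max\{1,s_\lambda\},\qquad
\nu=2ndq\epsilon^{-1}(1+\|\Phi\|_F^2/\lambda),\qquad L=\lceil\log_2\nu\rceil .
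\]
The notation $\Ot$ hides powers of $L$. When all parameters are polynomial in
$n$, we have $L=O(\log n)$. \emph{With high probability} means with probability
$1-\nu^{-C}$, for any desired constant $C$.

We count exact real operations, including elementary functions and draws of
uniform or Gaussian variables. We fix $\omega\in(2,3]$ such that $k\times k$
matrices can be multiplied in time $O(k^\omega)$. The nonzeros of the $Y_g$ are
sorted once, in time $O(NL+qn)$. By implicit zero padding, $d\ge2$ is a power of
two.

We use two standard results.

\begin{lemma}[Leverage score sampling \cite{DMMW,CLMMPS}]\label{lem:lev}
Let $C\in\RR^{k\times n'}$ with $k,n'\le\poly(\nu)$. In time
$\Ot(kn'+k^\omega)$ one can draw a diagonal $W\succeq0$ with $O(kL)$ nonzeros
such that $\EE W\preceq I$ and, with high probability,
$\frac12CC^\top\preceq CWC^\top\preceq\frac32CC^\top$.
\end{lemma}

\begin{lemma}[Matrix Bernstein \cite{Tropp}]\label{lem:bern}
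Let $\Xi_j$ be independent random $n\times n$ matrices with
$0\preceq\Xi_j\preceq\rho I$ and $\sum_j\EE\Xi_j\preceq I$. For $t\in(0,1]$,
$\Pr[\|\sum_j(\Xi_j-\EE\Xi_j)\|>t]\le2ne^{-t^2/(3\rho)}$.
\end{lemma}

\subsection{Recursive Sampling for $\Phi$}

The outer loop follows \cite{WZ20}. It calls a procedure
\textsc{RowSampler}$(B,\lambda',\epsilon')$, given in
Section~\ref{sec:sampler}. This procedure takes a constant-factor approximation
$B$ at regularization $\lambda'$ and returns a pair $(\Pi,\Pi\Phi)$ of accuracy
$\epsilon'$.

\begin{algo}[Recursive sampling]\label{alg:outer}\leavevmode
\begin{enumerate}
\item Let $B=0\in\RR^{1\times n}$, and let $t_0\ge0$ be the least integer with
$2^{t_0}\lambda\ge\|\Phi\|_F^2$.
\item For $t=t_0,t_0-1,\dots,1$, set
$(\Pi,B)\gets\textsc{RowSampler}(B,2^t\lambda,1/4)$.
\item Return $\textsc{RowSampler}(B,\lambda,\epsilon/2)$.
\end{enumerate}
\end{algo}

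\begin{theorem}\label{thm:main}
Let $\Phi$ be as in Definition~\ref{def:input}, let $\epsilon\in(0,1)$ and let
$\lambda>0$. With high probability, Algorithm~\ref{alg:outer} returns a sampling
matrix $\Pi$ with $s=O(\epsilon^{-2}\mu L)$ rows that satisfies \eqref{eq:goal},
together with $\Pi\Phi$, in time
\[
O(NL^3)+\Ot\Big(\frac{q\mu n}{\epsilon^2}+q^2n+\frac{q^2\mu^2}{\epsilon^2}+\mu^\omega\Big).
\]
The algorithm does not need to know $s_\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Data Structure for Estimating Norms with Repeated Factors}

Let $D_b$ be the diagonal matrix of the column norms of $\Psi_b$. Our first tool
sketches all the $\Psi_b$ at once and pays for each run only once.

\begin{lemma}[Sketch for repeated factors]\label{lem:sketch}
Let $\eta,\zeta\in[1/\poly(\nu),1]$. There are random matrices
$Z_0,\dots,Z_q\in\RR^{m\times n}$, with $m=O(q/\eta^2)$, such that for each $b$
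and each fixed matrix $U$ with $n$ rows,
\[
\Pr\Big[\big|\|Z_bU\|_F-\|\Psi_bU\|_F\big|
\le\eta\|\Psi_bU\|_F+\zeta\|D_bU\|_F\Big]\ge0.99 .
\]
With high probability they are computed in total time
$O(NL)+\Ot(q^2n/\eta^2)$.
\end{lemma}

To absorb the additive error, we enlarge the norms slightly. Put
\[
\xi=1/\nu,\qquad M_b=\Psi_b^\top\Psi_b+\xi D_b^2 .
\]
For $a\in[q]$, an interval $\cI\subseteq[d]$ and $u\in\RR^n$, define
\[
w(a,\cI,u)=\sum_{i\in\cI}\big\|u\circ X^{(a)}_{i,\star}\big\|_{M_{a-1}}^2 .
\]
Since $D_a^2$ is the diagonal part of $\Psi_a^\top\Psi_a$, we have
$M_a=(X^{(a)\top}X^{(a)})\circ M_{a-1}$. The enlarged norms therefore still
split exactly over each tensor index:
\begin{equation}\label{eq:add}
w(a,[d],u)=\|u\|_{M_a}^2 .
\end{equation}

\begin{lemma}[Norm data structure]\label{lem:ds}
There are an absolute integer constant $\Gamma$ and a random data structure,
built with high probability in time $O(NL^2)+\Ot(q^2n)$, with the following
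properties. Once built, it answers a query $(a,\cI,u)$ deterministically in time
$\Ot(1+\nnz(u))$. For each fixed query, with high probability the answer lies
between $w(a,\cI,u)$ and $\Gamma w(a,\cI,u)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sketch}.

\section{A Faster \textsc{RowSampler}}\label{sec:sampler}

\subsection{A Sparse Substitute for $(B^\top B+\lambda' I)^{-1/2}$}

Queries to the data structure are cheap when $u$ is sparse. The next lemma,
proved in Appendix~\ref{app:sparse}, lets us work with sparse vectors only.

\begin{lemma}\label{lem:sparse}
Let $B\in\RR^{k\times n}$ with $1\le k\le\poly(\nu)$, let $\lambda'>0$, and put
$A=B^\top B+\lambda'I$. In time $\Ot(nk+k^\omega)$ one can draw a matrix $V$
with $n$ rows, $O(L\lceil n/k\rceil)$ columns and $O(kL)$ nonzeros per column,
such that:
\begin{enumerate}
\item For each fixed $\phi\in\RR^n$, with high probability
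$\|V^\top\phi\|_2^2\ge\phi^\top A^{-1}\phi$.
\item For each fixed $K'\succeq0$, with probability at least $1/6$,
$\tr(V^\top K'V)\le36\tr(K'A^{-1})$.
\end{enumerate}
\end{lemma}

\subsection{Sampling from Constant-Factor Estimates}

Consider a finite forest of binary trees with $\rho$ roots and at most $H$ nodes
on any path from a root to a leaf. Each node $x$ has a mass $w(x)\ge0$, and the
mass of an internal node is the sum of the masses of its two children. The roots
have total mass $w_0>0$. Each leaf $\ell$ also has a value
$\tau(\ell)\in[0,w(\ell)]$.

We have access to random estimates $c(x)\ge0$. They may depend on each other,
and for some $\delta\in(0,1/2)$ they satisfy
\begin{equation}\label{eq:est}
\Pr[w(x)\le c(x)\le\Gamma w(x)]\ge1-\delta\qquad\text{for every node }x.
\end{equation}
Add a hub $o$ as the parent of all roots, and give the edge from $x$ to its
parent conductance $c(x)$. The walk picks an incident edge with probability
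proportional to its conductance. An \emph{excursion} runs from $o$ until the
next return to $o$.

\begin{algo}[\textsc{Walk}]\leavevmode
\begin{enumerate}
\item Run $R=\lceil H\ln(H/\delta^2)\rceil$ excursions. Stop and return $\bot$
as soon as there have been more than $12\Gamma HR$ visits to nodes of the
forest, or more than $6\Gamma R$ visits to leaves.
\item Draw $J$ uniformly from $[6\Gamma R]$. If there was a $J$th visit to a
leaf, say to $\ell$, return $\ell$ with probability
$\min\{1,\tau(\ell)/c(\ell)\}$. In all other cases return $\bot$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:walk}
Let $\sigma=6\Gamma\sum_{x\text{ root}}c(x)$. Make $t$ calls to \textsc{Walk},
using the same estimates $c$. The tuple consisting of $\sigma$ and the $t$
outputs is within total variation distance $O((\rho+tHR)\delta)$ of a tuple
$(\sigma^*,\ell_1,\dots,\ell_t)$ with these properties:
\begin{enumerate}
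\item $6\Gamma w_0\le\sigma^*\le6\Gamma^2w_0$.
\item Given $\sigma^*$, the $\ell_j$ are independent. Each equals the leaf
$\ell$ with probability $\tau(\ell)/\sigma^*$, and equals $\bot$ with the
remaining probability.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:walk}. It takes no union bound over the
exponentially many nodes.

\subsection{\textsc{RowSampler} for $\Phi$}

Given a matrix $V$ with $n$ rows, we define a forest whose leaves are the
entries of $\Phi V$. For each column $j$ of $V$ and each $b\in\{0,\dots,q\}$,
take the complete binary tree whose leaves are the tuples
$(i_b,\dots,i_1)\in[d]^b$ in lexicographic order. Thus $H=q\log_2d+1$.

An internal node fixes $i_b,\dots,i_{a+1}$ for some $a\in[b]$, and confines
$i_a$ to a dyadic interval $\cI$ with $|\cI|\ge2$. Its mass is $w(a,\cI,u)$,
where
\[
u=\alpha_b\,v\circ V_{\star,j}\circ X^{(b)}_{i_b,\star}\circ\dots\circ
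X^{(a+1)}_{i_{a+1},\star}.
\]
At a leaf, which corresponds to a row $\ii$ of $\Phi$, define $u$ by the same
formula with $a=0$. Its value is
$\tau=(\mathbf 1_n^\top u)^2=(\phi_\ii^\top V_{\star,j})^2$, and its mass is
$\|u\|_{M_0}^2=\tau+\xi\|u\|_2^2$. By \eqref{eq:add} the masses are additive,
and
\begin{equation}\label{eq:mass}
w_0=\tr(V^\top K'V),\qquad\text{where }K'=K+\xi\diag(K_{11},\dots,K_{nn}).
\end{equation}
The estimate $c(x)$ is the exact mass at a leaf, and the answer of
Lemma~\ref{lem:ds} at an internal node.

\begin{algo}[\textsc{RowSampler}$(B,\lambda',\epsilon')$]\label{alg:row}\leavevmode
\begin{enumerate}
\item Draw $\Theta(L)$ independent candidates $V$ from Lemma~\ref{lem:sparse}.
\item Build the data structure of Lemma~\ref{lem:ds}. Keep the candidate whose
root estimates have the smallest sum.
\item Build a fresh data structure. Use it to define $c$ and $\sigma$ on the
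forest of $V$.
\item Call \textsc{Walk} $s=\lceil C_1\sigma L/\epsilon'^2\rceil$ times, with
$\delta=\nu^{-C_2}$, where $C_1,C_2$ are large constants.
\item For each call that returns a leaf, find its row $\ii$, and compute
$\phi_\ii$ and $p_\ii=\|V^\top\phi_\ii\|_2^2$. Append the row
$\sqrt{\sigma/(sp_\ii)}\,e_\ii^\top$ to $\Pi$. For each $\bot$, append a zero
row. Return $(\Pi,\Pi\Phi)$.
\end{enumerate}
\end{algo}

\paragraph{Overview of Algorithm~\ref{alg:row}.}
Steps 1 and 2 find a matrix $V$ of total mass $O(\mu)$. Its scores $p_\ii$
dominate the ridge leverage scores up to a constant, except on rows of
negligible total leverage. Step 4 draws row $\ii$ with probability essentially
$p_\ii/\sigma$, at a cost of $\Ot(q^2\mu)$ per draw. The only per-sample work
that involves all $n$ columns is Step 5.

\begin{lemma}\label{lem:row}
Let $\lambda'\ge\lambda$ and $\epsilon'\in[\epsilon/4,1/2]$. Suppose $B$ has
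between $1$ and $O(\mu L)$ rows, and
\begin{equation}\label{eq:pre}
\tfrac12(K+\lambda'I)\preceq B^\top B+\lambda'I\preceq2(K+\lambda'I).
\end{equation}
With high probability, Algorithm~\ref{alg:row} returns
$s=O(\mu L/\epsilon'^2)$ rows such that
\begin{equation}\label{eq:post}
(1-\epsilon')(K+\lambda'I)\preceq\Phi^\top\Pi^\top\Pi\Phi+\lambda'I
\preceq(1+\epsilon')(K+\lambda'I)
\end{equation}
and $\|\Pi\Phi(K+\lambda'I)^{-1/2}\|_F^2=O(\mu)$, in time
$O(NL^2)+\Ot(q^2n+\mu^\omega+(qn+q^2\mu)\mu/\epsilon'^2)$. The constant in the
bound on $s$ does not depend on $B$.
\end{lemma}

See Appendix~\ref{app:main} for the proof.

\paragraph{Remark on the runtime of Theorem~\ref{thm:main}.}
Writing out $\Pi\Phi$ as a dense matrix takes $ns$ steps. The extra factor $q$
in our main term meets the following obstacle, proved in
Appendix~\ref{app:other}.

\begin{proposition}\label{prop:bmm}
From $P\in\{0,1\}^{k\times q}$ and $Q\in\{0,1\}^{q\times n}$ one can build, in
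linear time, an instance with $d=2$, $k+n$ columns and $s_\lambda\le k+1$ that
has the following property. For every sampling matrix $\Pi$ satisfying
\eqref{eq:goal} with $\epsilon=1/2$, the Boolean product of $P$ and $Q$ can be
read off from $\Pi$ and the zero pattern of $\Pi\Phi$.
\end{proposition}

Thus producing $\Pi\Phi$ polynomially faster than $q\mu n$ would also beat
schoolbook Boolean matrix multiplication. Algebraic methods do beat it, so this
is a barrier and not a lower bound. We do not know whether the terms $q^2n$ and
$q^2\mu^2/\epsilon^2$ are needed.

\section{Generalization to the Gaussian Kernel and to Smaller Samples}
\label{sec:other}

Definition~\ref{def:input} already includes every kernel
$\sum_{b\le q}\alpha_b^2\langle x,y\rangle^b$. Truncating a Taylor series, as in
\cite{Ahle,WZ22}, gives the following.

\begin{corollary}[Gaussian kernel]\label{cor:gauss}
Let the columns of $X\in\RR^{d\times n}$ satisfy $\|x_i\|_2^2\le r$, where
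$r\ge1$. Let $G_{ij}=e^{-\|x_i-x_j\|_2^2/2}$ and
$\mu=\max\{1,\tr(G(G+\lambda I)^{-1})\}$. With high probability one can compute
a matrix $Z$ with $\Ot(\mu/\epsilon^2)$ rows such that
$\frac{G+\lambda I}{1+\epsilon}\preceq Z^\top Z+\lambda I\preceq
\frac{G+\lambda I}{1-\epsilon}$, in time
\[
\Ot\big(\nnz(X)+r\mu n/\epsilon^2+r^2n+r^2\mu^2/\epsilon^2+\mu^\omega\big).
\]
\end{corollary}

The corresponding runtime in \cite[Corollary 5.3]{WZ22} is
$\Ot(nd+r^8\mu^2n/\epsilon^4+r^3n\sqrt{\|G\|/\lambda})$.

A known deterministic sparsifier removes the logarithm from the sample size.

\begin{corollary}[Linear sample size]\label{cor:bss}
In Theorem~\ref{thm:main}, the number of rows can be reduced to
$O(\mu/\epsilon^2)$ in additional time
$\Ot(n\mu/\epsilon^2)+\poly(\mu L/\epsilon)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:other}.

\begin{thebibliography}{99}\small
\bibitem{Ahle} T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker,
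D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels.
SODA 2020. arXiv:1909.01410.
\bibitem{ANW} H. Avron, H. Nguyen, D. Woodruff. Subspace embeddings for the
polynomial kernel. NeurIPS 2014.
\bibitem{BSS} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan
sparsifiers. SIAM J. Comput., 2012.
\bibitem{BM} L. Beretta, C. Musco. A tight analysis of Khatri--Rao oblivious
subspace embeddings. arXiv:2608.28094, 2026.
\bibitem{BMMGBD} V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Bulu\c{c},
J. Demmel. Fast exact leverage score sampling from Khatri--Rao products with
applications to tensor decomposition. NeurIPS 2023.
\bibitem{CEMT} C. Cama\~no, E. Epperly, R. Meyer, J. Tropp. Faster linear
algebra algorithms with structured random matrices. Preprint, 2025.
\bibitem{CDJ} P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling
tensor train sketching. arXiv:2603.11009, 2026.
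\bibitem{CLMMPS} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford.
Uniform sampling for matrix approximation. ITCS 2015.
\bibitem{CNW} M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix
product in terms of stable rank. ICALP 2016. arXiv:1507.02268.
\bibitem{DMMW} P. Drineas, M. Magdon-Ismail, M. Mahoney, D. Woodruff. Fast
approximation of matrix coherence and statistical leverage. JMLR, 2012.
\bibitem{DMM} P. Drineas, M. Mahoney, S. Muthukrishnan. Sampling algorithms for
$\ell_2$ regression and applications. SODA 2006.
\bibitem{KLMMS} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single
pass spectral sparsification in dynamic streams. FOCS 2014.
\bibitem{Malik} O. A. Malik. More efficient sampling for tensor decomposition
with worst-case guarantees. ICML 2022.
\bibitem{MM} C. Musco, C. Musco. Recursive sampling for the Nystr\"om method.
NeurIPS 2017.
\bibitem{PP} N. Pham, R. Pagh. Fast and scalable polynomial kernels via explicit
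feature maps. KDD 2013.
\bibitem{SJ} A. Sinclair, M. Jerrum. Approximate counting, uniform generation
and rapidly mixing Markov chains. Information and Computation, 1989.
\bibitem{SWYZ} Z. Song, D. Woodruff, Z. Yu, L. Zhang. Fast sketching of
polynomial kernels of polynomial degree. ICML 2021.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices.
Found. Comput. Math., 2012.
\bibitem{WZ20} D. Woodruff, A. Zandieh. Near input sparsity time kernel
embeddings via adaptive sampling. ICML 2020.
\bibitem{WZ22} D. Woodruff, A. Zandieh. Leverage score sampling for tensor
product matrices in input sparsity time. ICML 2022. arXiv:2202.04515.
\end{thebibliography}

\appendix

\section{Sketching Results}\label{app:sketch}

Call a random matrix $S$ a \emph{$\beta$-sketch} if, for every $y$,
\[
\EE\|Sy\|_2^2=\|y\|_2^2\qquad\text{and}\qquad
\EE\|Sy\|_2^4\le e^\beta\|y\|_2^4 .
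\]
We use three composition rules, which are second-moment versions of those in
\cite{Ahle}.
\begin{enumerate}
\item The product of an independent $\beta$-sketch and $\beta'$-sketch is a
$(\beta+\beta')$-sketch. This follows by conditioning.
\item A block-diagonal matrix whose blocks are $\beta$-sketches is a
$\beta$-sketch, even if the blocks are dependent. This is Minkowski's inequality
applied to $\sum_j\|S_jy_j\|_2^2$.
\item The Kronecker product of an independent $\beta$-sketch and $\beta'$-sketch
is a $(\beta+\beta')$-sketch, since $S\times S'=(S\times I)(I\times S')$.
\end{enumerate}

A CountSketch with $m$ rows adds each coordinate, with an independent random
sign, to an independent uniformly random output coordinate. A TensorSketch
\cite{PP} is the linear map given by $T(x\otimes y)=(Cx)*(C'y)$, where $C,C'$
are independent CountSketches and $*$ is cyclic convolution. Both maps preserve
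the squared norm of any unit vector in expectation, with variance at most $11/m$
\cite[proof of Lemma 2]{ANW}. Hence both are $\beta_0$-sketches for
$\beta_0=11/m$. Their random entries are generated when first read and then
stored.

\subsection{Proof of Lemma~\ref{lem:sketch}}

Let $\Lambda=\lceil\log_2(4nq/\zeta^2)\rceil=O(L)$.

\paragraph{Truncated features for one run.}
Consider a run of length $k$, and fix any partition of $[d]$ into $k$ classes.
For $x\in\RR^d$, let $x_a$ be $x$ with the entries outside class $a$ set to
zero. For $p\in[k]$ define
\[
E_p(x)=\bigoplus_{j_1+\dots+j_k=p}\sqrt{\frac{p!}{j_1!\cdots j_k!}}\;
x_1^{\otimes j_1}\otimes\dots\otimes x_k^{\otimes j_k}.
\]
By the multinomial theorem,
$\langle E_p(x),E_p(y)\rangle=\langle x,y\rangle^p$.

Put $\pi_a=\|x_a\|_2^2/\|x\|_2^2$, with $\pi_a=0$ if $x=0$, and put
$J_a=\lceil6k\pi_a\rceil+\Lambda$. Obtain $\bar E_p(x)$ from $E_p(x)$ by zeroing
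every block in which some $j_a>J_a$. For $x\neq0$, the squared block norms
divided by $\|x\|_2^{2p}$ form the multinomial distribution with parameters $p$
and $\pi$. Under this distribution,
\[
\Pr[j_a>J_a]\le\binom p{J_a}\pi_a^{J_a}\le(ep\pi_a/J_a)^{J_a}\le2^{-\Lambda}.
\]
So truncation removes at most a fraction $k2^{-\Lambda}$ of the squared norm.

\paragraph{A linear sketch of these features.}
For each class $a$, let $A_{a,0}=e_1\in\RR^{m\times1}$ and
$A_{a,j}=T_{a,j}(A_{a,j-1}\times I_d)$, with independent TensorSketches
$T_{a,j}$. Then $A_{a,j}$ is a $j\beta_0$-sketch. Let $f_0,\dots,f_k$ be the
standard basis of $\RR^{k+1}$. Map block $(j_1,\dots,j_k)$ into
$(\RR^{(k+1)m})^{\otimes k}$ by
\[
(f_{j_1}\times A_{1,j_1})\times\dots\times(f_{j_k}\times A_{k,j_k}).
\]
Each of these maps is a $p\beta_0$-sketch, and different blocks land on disjoint
coordinates. Together they form a $p\beta_0$-sketch.

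Follow this by an independent map $Q$. It applies a CountSketch to each of the
$k$ modes, and merges the results along a balanced binary tree of $k-1$
TensorSketches. The composition $S_p$ is a $3k\beta_0$-sketch. It is linear and
does not depend on $x$. By multilinearity,
\begin{equation}\label{eq:coef}
S_p\bar E_p(x)=\sqrt{p!}\,[t^p]\,Q\big(P_1(t)\otimes\dots\otimes P_k(t)\big),
\qquad
P_a(t)=\sum_{j=0}^{\min\{J_a,k\}}\frac{t^j}{\sqrt{j!}}\,
f_j\otimes A_{a,j}x_a^{\otimes j},
\end{equation}
where $[t^p]$ extracts a coefficient.

\paragraph{Combining the runs.}
Use independent sketches for different runs, and mark the objects of run $g$ by
a superscript. Let $Z_0=e_1\mathbf 1_n^\top$. For $b=q_1+\dots+q_{g-1}+p$ with
$p\in[q_g]$, define
\[
(Z_b)_{\star,i}=T^{g}\Big(S^{g}_p\bar E^{g}_p\big((Y_g)_{\star,i}\big)
\otimes(Z_{b-p})_{\star,i}\Big),
\]
where $T^g$ is one more independent TensorSketch. Unrolling this gives
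$Z_b=\mathcal S_b\bar\Psi_b$. Here $\mathcal S_b$ is a $4q\beta_0$-sketch, and
each column of $\bar\Psi_b$ is a tensor product of truncated feature vectors.

Let $\Psi_b'$ be the same matrix without truncation. It has the same Gram matrix
as $\Psi_b$. Each column of $\bar\Psi_b$ arises from the column of $\Psi_b'$ by
zeroing coordinates that carry at most a fraction
$\sum_gq_g2^{-\Lambda}=q2^{-\Lambda}$ of its squared norm. The triangle and
Cauchy--Schwarz inequalities give
\[
\|(\Psi_b'-\bar\Psi_b)U\|_F\le\sqrt{nq2^{-\Lambda}}\,\|D_bU\|_F
\le\tfrac\zeta2\|D_bU\|_F .
\]
By the second composition rule and Chebyshev's inequality,
$\|Z_bU\|_F\in(1\pm\eta)\|\bar\Psi_bU\|_F$ except with probability
$(e^{44q/m}-1)/\eta^2$. This is at most $0.01$ for a suitable $m=O(q/\eta^2)$.
The two estimates prove the error bound, for every choice of the partitions.

\paragraph{Runtime.}
Fix a run and a column $x$. We obtain $A_{a,j}x_a^{\otimes j}$ from its
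predecessor in time $O(\nnz(x_a)+m\log m)$. Since
$\sum_aJ_a\le(\Lambda+7)k$, all the $P_a$ cost
$O(\sum_aJ_a\nnz(x_a))+\Ot(km)$.

Evaluate $Q$ in \eqref{eq:coef} on polynomials, from the leaves upward. At a
leaf, each coefficient has at most $m$ nonzeros and is sketched in time $O(m)$.
An internal node applies a CountSketch to every coefficient of its two inputs,
and then multiplies them in $\RR[t,z]/(z^m-1)$. With the FFT, this costs
$\Ot(m\sum J_a)$, where the sum is over the classes below the node. Each of the
$O(\log k)$ levels therefore costs $\Ot(km)$. This yields \eqref{eq:coef} for
all $p$ at once. The $k$ applications of $T^g$ cost another $\Ot(km)$.

It remains to choose the partitions. Assign each coordinate to an independent
uniformly random class. The class of a given nonzero coordinate of $x$ contains
at most $1+\nnz(x)/k$ nonzeros in expectation. Hence
$\EE\sum_ak\pi_a\nnz(x_a)\le k+\nnz(x)$, and so
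\[
\EE\sum_aJ_a\nnz(x_a)=O(\Lambda\nnz(x)+k).
\]
Summed over columns and runs, this is $O(NL+qn)$. The sum can be evaluated for
given partitions in time $O(N+qn)$. Draw $\Theta(L)$ choices and keep the
cheapest. By Markov's inequality, with high probability its cost is at most
twice the expectation. The total time is $O(NL)+\Ot(qmn)$.\qed

\subsection{Proof of Lemma~\ref{lem:ds}}

Let $\mathcal Q$ be a positive semidefinite quadratic form in independent
standard Gaussians, with mean $1$ and eigenvalues $\theta_i$. Then
$\EE e^{-\mathcal Q/\gamma}=\prod_i(1+2\theta_i/\gamma)^{-1/2}\le\sqrt{\gamma/2}$.
Applying Markov's inequality to both tails, with $\gamma=10^{-4}$, gives
\begin{equation}\label{eq:gauss}
\Pr[\gamma\le\mathcal Q\le1/\gamma]\ge1-2\sqrt\gamma-\gamma\ge0.97 .
\end{equation}

One copy of the data structure is built as follows. Apply
Lemma~\ref{lem:sketch} with $\eta=1/4$ and $\zeta=\sqrt\xi/4$, and put
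$\hat Z_b=Z_b\oplus\sqrt\xi D_b$. For fixed $u'$, with probability at least
$0.99$,
\begin{equation}\label{eq:half}
\big|\|\hat Z_bu'\|_2-\|u'\|_{M_b}\big|
\le\big|\|Z_bu'\|_2-\|\Psi_bu'\|_2\big|\le\tfrac12\|u'\|_{M_b}.
\end{equation}
Store $z_b=\hat Z_b^\top h_b$ for independent standard Gaussian vectors $h_b$.
For each run $Y$, draw an independent standard Gaussian $g_i$ for each nonzero
row $i$. In each column $j$, store the prefix sums of $g_iY_{ij}$ over the
nonzeros. One copy takes time $O(NL)+\Ot(q^2n)$.

On the query $(a,\cI,u)$, let $y=\sum_{i\in\cI}g_iX^{(a)}_{i,\star}$. The copy
reports $\langle z_{a-1},u\circ y\rangle^2$. Only the entries of $y$ on the
support of $u$ are needed, and each takes two binary searches.

Write $w=w(a,\cI,u)$. The quantity $\|u\circ y\|^2_{M_{a-1}}$ is a positive
semidefinite form in $g$ with mean $w$. Apply \eqref{eq:gauss} to it. Then,
given $g$, apply \eqref{eq:half} to $u'=u\circ y$. Finally, given $g$ and
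$\hat Z_{a-1}$, apply \eqref{eq:gauss} to the report as a form in $h_{a-1}$.
With probability at least $0.93$, the report lies in
$[\gamma^2w/4,\,4w/\gamma^2]$.

The data structure returns $4/\gamma^2$ times the median report of $\Theta(L)$
independent copies. A Chernoff bound proves the lemma with
$\Gamma=16/\gamma^4$.\qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

\paragraph{Construction.}
Apply Lemma~\ref{lem:lev} to $C=[B,\sqrt{\lambda'}I_k]$ to get $W$. Let
$F_1\in\RR^{n\times k}$ consist of the first $n$ rows of
$WC^\top(CWC^\top)^{-1}$. If the inverse does not exist, let $F_1=0$. The matrix
$F_1$ has $O(kL)$ nonzero rows, and they are found in time $\Ot(k^\omega)$.
Define, without forming it,
\[
F=\big[F_1,\ (I_n-F_1B)/\sqrt{\lambda'}\,\big].
\]
Split the columns of $F$ into $\lceil n/k\rceil+1$ groups $P$ of size at most
$k$. For each group, let $G_P\in\RR^{|P|\times r}$ have independent
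$\mathcal N(0,2/r)$ entries, where $r=\Theta(L)$. Let $V$ be the horizontal
concatenation of the matrices $F_{\star,P}G_P$.

A column of $V$ is supported on the nonzero rows of $F_1$ and at most $k$
further coordinates. Computing it takes one product with at most $k$ columns of
$B$ and one product with $F_1$, in time $\Ot(k^2)$. The total time is
$\Ot(nk+k^\omega)$.

\paragraph{Part 1.}
We use the Gauss--Markov argument. Let $\bar B=B\oplus\sqrt{\lambda'}I_n$. Then
$\bar B^\top\bar B=A$, and $F\bar B=I_n$ whatever $F_1$ is. Since
$\bar BA^{-1}\bar B^\top$ is an orthogonal projection,
\[
FF^\top\succeq F\bar BA^{-1}\bar B^\top F^\top=A^{-1}.
\]
For each group, $\|G_P^\top F_{\star,P}^\top\phi\|_2^2$ is distributed as
$(2/r)\chi_r^2\,\|F_{\star,P}^\top\phi\|_2^2$. Also
$\Pr[\chi^2_r\le r/2]\le e^{-r/16}$. A union bound over the groups shows that,
with high probability,
$\|V^\top\phi\|_2^2\ge\|F^\top\phi\|_2^2\ge\phi^\top A^{-1}\phi$.

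\paragraph{Part 2.}
We recognize the trace as the cost of a sampled regression \cite{DMM}. We bound
that cost using only the mean of $W$ and its lower embedding property, as in
\cite{CEMT}.

Write $K'=\Theta^\top\Theta$ and $\bar\Theta=[\Theta,0]$. The ridge regression
objective
\[
\|\bar\Theta-UC\|_F^2=\|\Theta-UB\|_F^2+\lambda'\|U\|_F^2
\]
has minimum $\lambda'\tr(K'A^{-1})$. Let $U_*$ be its minimizer and let
$E=\bar\Theta-U_*C$. At $U=\Theta F_1$ the objective equals
$\lambda'\tr(F^\top K'F)$.

By Lemma~\ref{lem:lev} and Markov's inequality, with probability at least $1/3$
we have both $CWC^\top\succeq\frac12CC^\top\succ0$ and
$\|EW^{1/2}\|_F^2\le2\|E\|_F^2$. On this event
$U=\bar\Theta WC^\top(CWC^\top)^{-1}$, so $U-U_*=EWC^\top(CWC^\top)^{-1}$. Thus
$(U-U_*)CW^{1/2}$ is $EW^{1/2}$ times an orthogonal projection, and
\[
\|\bar\Theta-UC\|_F\le\|E\|_F+\sqrt2\,\|(U-U_*)CW^{1/2}\|_F\le3\|E\|_F .
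\]
Therefore $\tr(F^\top K'F)\le9\tr(K'A^{-1})$. Given $F$, the mean of
$\tr(V^\top K'V)$ is $2\tr(F^\top K'F)$. With probability at least $1/2$ it is
at most twice its mean, which proves the claim.\qed

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

First fix estimates that satisfy $w(x)\le c(x)\le\Gamma w(x)$ at \emph{every}
node. Nodes of mass zero are never visited, so delete them. Let
$c_0=\sum_{x\text{ root}}c(x)$, and let $\deg(y)$ be the total conductance at
$y$.

\paragraph{Expected numbers of visits.}
Start the walk at a node $x$ of the forest. The expected number of visits to $y$
before hitting $o$, counting time zero, is
\begin{equation}\label{eq:green}
\deg(y)\sum_z\frac1{c(z)}.
\end{equation}
Here $z\ne o$ ranges over the common ancestors of $x$ and $y$, and a node counts
as its own ancestor. Indeed, as a function of $x$, the expression
\eqref{eq:green} vanishes at $o$, exceeds its one-step average by $1$ at $y$,
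and equals its one-step average elsewhere. These equations determine the
expectation. Averaging over the first step from $o$ shows that an excursion
visits $y$ exactly $\deg(y)/c_0$ times in expectation.

Let $\mathcal A$ be either the set of leaves, with $a=\Gamma$, or the set of all
nodes of the forest, with $a=2\Gamma H$. By additivity of the masses, the nodes
of $\mathcal A$ in the subtree of $z$ have total degree at most
$a\,w(z)\le a\,c(z)$. Let $\mathcal V$ count the visits to $\mathcal A$ before
hitting $o$. Then $\EE\mathcal V\le a$ for an excursion. By \eqref{eq:green},
$\EE_x\mathcal V\le aH$ from every starting node $x$.

\paragraph{Tail bounds.}
We use Khasminskii's argument. Let $\theta=1+1/(2aH)$ and
$M=\max_x\EE_x\theta^{\mathcal V}$. We have
\[
\theta^{\mathcal V}=1+(\theta-1)\sum_{j=1}^{\mathcal V}\theta^{\mathcal V-j}.
\]
The strong Markov property, applied one step after the $j$th visit, gives
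$\EE_x\theta^{\mathcal V}\le1+(\theta-1)M\,\EE_x\mathcal V\le1+M/2$. Hence
$M\le2$. To see that $M$ is finite, run the argument with $\min\{\mathcal V,i\}$
and let $i\to\infty$. For an excursion, the same inequality gives
$\EE\theta^{\mathcal V}\le1+1/H$.

Since $\ln\theta\ge1/(3aH)$, the probability that $R$ excursions make more than
$6aR$ visits to $\mathcal A$ is at most
\[
(1+1/H)^R\,\theta^{-6aR}\le e^{-R/H}\le\delta^2/H .
\]
Let $\mathcal E$ be the event that \textsc{Walk} stops early. Then
$\Pr[\mathcal E]\le2\delta^2/H$. Also
$\mathcal V^2\le2\sum_{j\le\mathcal V}(\mathcal V-j+1)$, so the Markov property
gives $\EE\mathcal V^2\le2a^2H$ for an excursion.

\paragraph{The output distribution.}
Let $\mathcal N_\ell$ count the visits to leaf $\ell$ in $R$ complete
excursions, and let $\mathcal N=\sum_\ell\mathcal N_\ell$. Then \textsc{Walk}
returns $\ell$ with probability
\[
\frac{\tau(\ell)}{c(\ell)}\cdot
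\frac{\EE[\mathcal N_\ell(1-\mathbf 1_{\mathcal E})]}{6\Gamma R}.
\]
Since $\EE\mathcal N_\ell=Rc(\ell)/c_0$, this would equal $\tau(\ell)/\sigma$
without the indicator. By Cauchy--Schwarz, the total shortfall over all leaves
is at most
\[
\frac{\EE[\mathcal N\mathbf 1_{\mathcal E}]}{6\Gamma R}
\le\frac{\sqrt{2\Gamma^2HR^2\cdot2\delta^2/H}}{6\Gamma R}\le\delta .
\]
So $t$ calls are within total variation distance $t\delta$ of the stated law.

\paragraph{Random estimates.}
Call $x$ \emph{faulty} if $c(x)\notin[w(x),\Gamma w(x)]$. Let $c^*(x)=w(x)$ at
faulty nodes and $c^*(x)=c(x)$ elsewhere, and let $\sigma^*$ be the normalizer
for $c^*$. The analysis above applies to every realization of $c^*$.

Run the procedure with $c$ and with $c^*$ on the same random choices. The two
executions agree unless a root is faulty or the second one visits a node with a
faulty child. Whatever $c$ is, an excursion for $c^*$ visits $y$ at most
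$2\Gamma w(y)/w_0$ times in expectation. By \eqref{eq:est}, $y$ has a faulty
child with probability at most $2\delta$. Finally $\sum_yw(y)\le Hw_0$. The
executions therefore differ with probability at most
$\rho\delta+4\Gamma tHR\delta$.\qed

\section{Spectral Approximation to $\Phi^\top\Phi$}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:row}}

Let $A=B^\top B+\lambda'I$, $a_\ii=\phi_\ii^\top A^{-1}\phi_\ii$ and
$\bar a=\sum_\ii a_\ii>0$. By \eqref{eq:pre},
$\bar a=\tr(KA^{-1})\le2\mu$. For the matrix $K'$ in \eqref{eq:mass},
\[
\tr(K'A^{-1})\le\bar a+\xi\|\Phi\|_F^2/\lambda'\le3\mu .
\]

\paragraph{The choice of $V$.}
By Part 2 of Lemma~\ref{lem:sparse}, with high probability some candidate has
total mass at most $108\mu$. The candidates have $\poly(\nu)$ roots in total and
are independent of the first data structure. So with high probability all their
root estimates are valid, and the chosen candidate has $w_0\le108\Gamma\mu$.

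Call a row $\ii$ \emph{bad} for a candidate if $p_\ii<a_\ii$, and \emph{good}
otherwise. By Part 1 of Lemma~\ref{lem:sparse}, we can arrange that each row is
bad for some candidate with probability at most $\delta^2$. By Markov's
inequality, with probability at least $1-\delta$ the chosen candidate satisfies
\begin{equation}\label{eq:bad}
\sum_{\ii\text{ bad}}a_\ii\le\delta\bar a .
\end{equation}
Fix a $V$ with both properties. Then
$w_0\ge\sum_\ii p_\ii\ge(1-\delta)\bar a>0$.

\paragraph{The sample.}
The second data structure is independent of $V$, so \eqref{eq:est} holds. Apply
Lemma~\ref{lem:walk} with $t=\lceil6C_1\Gamma^2w_0L/\epsilon'^2\rceil$, and use
the first $s$ outputs. All of $\rho,t,H,R$ are at most $\poly(\nu)$. For large
$C_2$ we may therefore work with the ideal tuple of that lemma, at a cost of an
arbitrarily small power of $1/\nu$ in probability.

Condition on $\sigma$. We have $\bar a\le\sigma=O(\mu)$, and hence
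$s=O(\mu L/\epsilon'^2)$. The values $\tau$ of the leaves belonging to row $\ii$
sum to $p_\ii$. So each call independently produces row $\ii$ with probability
$p_\ii/\sigma$. By \eqref{eq:bad}, no bad row is drawn, except with probability
$s\delta$.

Let $y_\ii=(K+\lambda'I)^{-1/2}\phi_\ii$. Then
$\sum_\ii y_\ii y_\ii^\top\preceq I$, and $\|y_\ii\|_2^2\le2a_\ii$ by
\eqref{eq:pre}. If call $j$ produces a good row $\ii$, let
$\Xi_j=\frac{\sigma}{sp_\ii}y_\ii y_\ii^\top$. Otherwise let $\Xi_j=0$. A good
row with $p_\ii=0$ has $y_\ii=0$, so
\[
\sum_j\EE\Xi_j=\sum_{\ii\text{ good}}y_\ii y_\ii^\top,\qquad
\|\Xi_j\|=\tr\Xi_j\le\frac{2\sigma}s\le\frac{2\epsilon'^2}{C_1L}.
\]
By Lemma~\ref{lem:bern}, $\sum_j\Xi_j$ is within $\epsilon'/2$ of its mean,
except with probability $2ne^{-C_1L/24}$. By \eqref{eq:bad}, that mean is within
$2\delta\bar a\le\epsilon'/2$ of $\sum_\ii y_\ii y_\ii^\top$. When no bad row is
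drawn, these two facts give
\[
\big\|(K+\lambda'I)^{-1/2}(\Phi^\top\Pi^\top\Pi\Phi-K)(K+\lambda'I)^{-1/2}\big\|
\le\epsilon',
\]
which is \eqref{eq:post}. On the same event,
$\|\Pi\Phi(K+\lambda'I)^{-1/2}\|_F^2=\sum_j\tr\Xi_j\le2\sigma=O(\mu)$.

\paragraph{Runtime.}
Step 1 takes time $\Ot(n\mu+\mu^\omega)$. Since $\mu\le n$, each candidate has
$\Ot(n)$ columns and $\Ot(n)$ nonzeros. All root queries together therefore take
$\Ot(qn)$ time. The two data structures take $O(NL^2)+\Ot(q^2n)$.

A call to \textsc{Walk} makes $O(HR)=\Ot(q^2)$ steps. A step from the hub is a
binary search in the cumulative root estimates. Inside a tree, we keep the
vectors $u$ along the current path on a stack. Each has $\Ot(\mu)$ nonzeros, so
a step and its $O(1)$ queries take $\Ot(\mu)$ time. Step 4 thus takes
$\Ot(q^2\mu s)$ time.

In Step 5, a row $\phi_\ii$ is an entrywise product of at most $q+1$ vectors and
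costs $\Ot(qn)$. Its score $p_\ii$ costs $\Ot(n)$. Adding these bounds proves
the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The column norms of the $Y_g$ give $\|\Phi\|_F^2$ in time $O(N+qn)$. In the
first call to \textsc{RowSampler} we have $B=0$ and $K\preceq\lambda'I$, so
\eqref{eq:pre} holds. Suppose a call with regularizer $2\lambda'$ and accuracy
$1/4$ succeeds and returns $B$. Then
\[
\tfrac34(K+2\lambda'I)-\lambda'I\preceq B^\top B+\lambda'I
\preceq\tfrac54(K+2\lambda'I)-\lambda'I .
\]
This implies \eqref{eq:pre} for the next call, and $B$ has between $1$ and
$O(\mu L)$ rows. There are $t_0+1=O(L)$ calls, so by Lemma~\ref{lem:row} all of
them succeed with high probability. Their runtimes add up to the stated bound.

The last call gives \eqref{eq:post} with $\lambda'=\lambda$ and
$\epsilon'=\epsilon/2$. This implies \eqref{eq:goal}, because
$1-\epsilon/2\ge1/(1+\epsilon)$ and $1+\epsilon/2\le1/(1-\epsilon)$.\qed

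\section{Remaining Proofs}\label{app:other}

\subsection{Proof of Proposition~\ref{prop:bmm}}

Index the two rows of each factor by $0$ and $1$. Take $\alpha=(0,\dots,0,1)$
and $\lambda=1/4$. For $j\in[k]$, let column $j$ of $X^{(a)}$ be the basis
vector with index $P_{ja}$, and let $v_j=1$. For $i\in[n]$, let column $k+i$ of
$X^{(a)}$ be $(1,1-Q_{ai})^\top$, and let $v_{k+i}=2^{-q}/(2n)$.

The last $n$ columns of $\Phi$ have total squared norm at most $\lambda$. So the
eigenvalues of $K$ beyond the $k$ largest sum to at most $\lambda$, and
$s_\lambda\le k+1$.

Column $j\le k$ of $\Phi$ is the basis vector indexed by $P_{j,\star}$. By
\eqref{eq:goal}, $\|\Pi\Phi e_j\|_2^2\ge\frac56-\frac14>0$, so $\Pi$ samples
that row. Its entry in column $k+i$ is $v_{k+i}\prod_a(1-P_{ja}Q_{ai})$. This
vanishes exactly when entry $(j,i)$ of the Boolean product is $1$.\qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

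Take a single run of $X$ with
$q=\lceil6r+\log_2(2+8n/(\epsilon\lambda))\rceil$. Let $\alpha_b=1/\sqrt{b!}$
and $v_i=e^{-\|x_i\|_2^2/2}$. The matrix $G-K$ is the sum of the omitted Taylor
terms, so it is positive semidefinite. Its $i$th diagonal entry is the
probability that a Poisson variable of mean $\|x_i\|_2^2$ exceeds $q$. This is
at most $(er/q)^q\le2^{-q}$.

Hence $0\preceq G-K\preceq(\epsilon\lambda/8)I$. In particular, the statistical
dimension of $K$ is at most that of $G$. Apply Theorem~\ref{thm:main} with
accuracy $\epsilon/4$, and return $Z=\Pi\Phi$. The claim follows since
$q=\Ot(r)$ and $(1-\epsilon/8)/(1+\epsilon/4)\ge1/(1+\epsilon)$.\qed

\subsection{Proof of Corollary~\ref{cor:bss}}

We use the following extension of \cite{BSS}, due to Cohen, Nelson and Woodruff
\cite[Section 4]{CNW}. If $\|J\|\le1$ and $\|J\|_F^2\le k$ with $k\ge1$, then a
deterministic polynomial-time algorithm finds a diagonal $S$ with
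$O(k/\epsilon^2)$ nonzeros and $\|J^\top(S^2-I)J\|\le\epsilon/8$.

Run Theorem~\ref{thm:main} with accuracy $\epsilon/4$. Put $B=\Pi\Phi$ and
$U=B(B^\top B+\lambda I)^{-1/2}$. Lemma~\ref{lem:row} gives
$\|U\|_F^2=O(\mu)$. Apply Lemma~\ref{lem:lev} to $B$, and let $\Sigma=2BWB^\top$.
With high probability this $s\times s$ matrix satisfies
$BB^\top\preceq\Sigma\preceq3BB^\top$.

Factor $\Sigma(\Sigma+\lambda I)^{-1}=JJ^\top$, so that $\|J\|\le1$. The
function $x/(x+\lambda)$ is operator monotone. Hence $UU^\top\preceq JJ^\top$
and $\|J\|_F^2\le3\|U\|_F^2=O(\mu)$. Compute $S$ for this $J$. Since $U=JO$ for
some matrix $O$ with $\|O\|\le1$, we get $\|U^\top(S^2-I)U\|\le\epsilon/8$.

Thus $B^\top S^2B+\lambda I$ is within a factor $1\pm\epsilon/8$ of
$B^\top B+\lambda I$. The $O(\mu/\epsilon^2)$ nonzero rows of $S\Pi$ therefore
satisfy \eqref{eq:goal}. The additional time is
$\Ot(ns)+\poly(s/\epsilon)$.\qed

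\end{document}
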